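\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\Count}{\operatorname{Count}}
\newcommand{\Ind}{\operatorname{IndCount}}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}

\title{Local Views, Global Limits: The $n/3$ Radius Threshold\\ and the Exact Power of Local $k$-WL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local $k$-WL runs the $k$-dimensional Weisfeiler--Leman algorithm on the $r$-hop neighbourhood of every vertex and passes the resulting attributes to a graph neural network. Roy et al.\ placed it between $k$-WL and $(k+1)$-WL, but their lower bound needs the neighbourhoods to be large. We determine how large. For every $k\ge2$, Local $k$-WL is at least as expressive as $k$-WL on all graphs with $n\le3r$ vertices. For every $n\ge3r+12$, it fails to match even $2$-WL, whatever the value of $k$. The required radius is thus $n/3+O(1)$, uniformly in $k$. We also replace the two bounds by an exact description, valid for all $k$ and $r$: Local $k$-WL is equivalent to counting homomorphisms from an explicit class of graphs, and it determines no other homomorphism count. This gives necessary and sufficient conditions for subgraph counting. In particular, a connected pattern can be counted as an induced subgraph if and only if it has at most $k+2$ vertices and radius at most $r$.
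\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) distinguish no more graphs than $1$-WL \cite{morris,xu}. Higher dimensions are more expressive, but their cost grows exponentially with the dimension. Subgraph GNNs reduce this cost by encoding the neighbourhood of each vertex separately. In this spirit, Roy et al.\ \cite{roy} introduced \emph{Local $k$-WL} as a tool for subgraph counting. Their main theorem states that it is more expressive than $k$-WL and at most as expressive as $(k+1)$-WL.

That statement does not mention the radius $r$ of the neighbourhoods. Its proof of the lower bound uses a bijection between two neighbourhoods as a bijection between the entire graphs, so it applies when the neighbourhoods cover the graphs. Some assumption is needed, since $2$-WL distinguishes $C_{4r+4}$ from two copies of $C_{2r+2}$, although all their $r$-hop neighbourhoods are the same. On $n$-vertex graphs, this example shows that radius about $n/4$ is necessary. Radius $n/2$ is enough for some vertex of each component to see that whole component. We show that neither of these two bounds is the truth.

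Several works have sharpened the upper bound. Node-based subgraph GNNs are bounded by $2$-WL \cite{frasca}, and strictly so \cite{zhang23}. In every dimension, individualized vertices cannot replace one further WL dimension \cite{rss}. Homomorphism characterizations are known for subgraph GNNs that see the entire graph \cite{zhang24}, for the logics of \cite{rss} \cite{schindling}, and for GNNs supplied with a fixed set of rooted homomorphism counts \cite{barcelo}. Zhou and Zhang \cite{zhou} describe the homomorphism counts of a broad family of WL variants through a game. For a message-passing encoder, Soeteman and ten Cate \cite{soeteman} prove that the power grows strictly with the radius. To our knowledge, the radius at which localization stops losing power against $k$-WL was not known, and neither were the patterns countable with given $k$ and $r$.

\subsection{Our Contributions}

\begin{enumerate}
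\item \textbf{Radius threshold:} For $k\ge2$, the least radius at which Local $k$-WL is at least as expressive as $k$-WL on all $n$-vertex graphs lies between $(n-11)/3$ and $\lceil n/3\rceil$ (Theorem~\ref{thm:threshold}).
\item \textbf{Exact expressiveness:} For all $k$ and $r$, we identify exactly the homomorphism counts determined by Local $k$-WL, and show that they capture its full power (Theorem~\ref{thm:hom}).
\item \textbf{Subgraph counting:} We turn the sufficient conditions of \cite{roy} into characterizations, for subgraphs and for connected induced subgraphs (Theorems~\ref{thm:sub} and~\ref{thm:ind}).
\item \textbf{Comparative expressiveness:} We decide every comparison between two local algorithms, and between a local algorithm and a level of the WL hierarchy (Theorem~\ref{thm:compare}).
\end{enumerate}

\paragraph{Outline of the paper:} Sections~\ref{sec:prelim} and~\ref{sec:wl} collect notation and known results, and Section~\ref{sec:local} recalls the algorithm. Section~\ref{sec:power} proves the two main theorems. Section~\ref{sec:count} treats subgraph counting, Section~\ref{sec:compare} compares the models, and Section~\ref{sec:conclusion} concludes.

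\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected. They are finite, except for the covers in Section~\ref{sec:upper}. We write $d(u,v)$ for distance and $G_v^r$ for the \emph{ball} induced on the vertices within distance $r$ of $v$. For $r=\infty$ this is the component of $v$. A path or cycle is \emph{geodesic} if distances along it equal distances in the graph.

The numbers of homomorphisms, subgraph copies and induced copies of $F$ in $G$ are $\hom(F,G)$, $\Count(F,G)$ and $\Ind(F,G)$. Homomorphisms of rooted graphs map root to root. The \emph{spasm} of a graph is the set of its homomorphic images.

\subsection{Graph Parameters}

\textbf{Blocks and branches.} In a connected graph $X$, a \emph{branch at $v$} is a component of $X-v$. Its \emph{depth} is the supremum of the distances from $v$ to its vertices. A \emph{block} is a maximal connected subgraph with no cut vertex of its own. Each branch at $v$ meets exactly one block containing $v$. A path between two vertices of a block stays in that block. A block of diameter $d$ has at least $2d$ vertices, because it is an edge or any two of its vertices lie on a cycle.

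\medskip\noindent
\textbf{Radius.} Graphs with few vertices relative to their radius have the following structure.

\begin{theorem}[{\cite[Theorem 2.6]{hhm}}]\label{thm:hhm}
A connected graph with radius $\rho$, diameter at most $2\rho-2$ and at most $3\rho-2$ vertices contains a geodesic cycle of length $2\rho$ or $2\rho+1$.
\end{theorem}

\noindent
\textbf{Treewidth.} We denote treewidth by $\tw$. By \cite{st}, a graph $C$ with $\tw(C)>k$ has a \emph{haven} $\beta$. It assigns to each set $Z$ of at most $k+1$ vertices a component $\beta(Z)$ of $C-Z$, such that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$.

\section{Weisfeiler Leman Algorithm}\label{sec:wl}

As in \cite{roy}, $k$-WL is the folklore version, so $1$-WL is colour refinement. We write $X\simeq_kY$ if $k$-WL does not distinguish the possibly vertex-coloured graphs $X$ and $Y$. In $(X,a_1,\dots,a_t)$, each $a_i$ has a colour of its own.

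\medskip\noindent
\textbf{Bijective pebble game.} In each round Spoiler picks up a pair of pebbles, Duplicator gives a bijection $V(X)\to V(Y)$, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbles always define a partial isomorphism.

\begin{theorem}[\cite{cfi,hella,dvorak,dgr,djr}]\label{thm:wl}
For graphs $X,Y$ with unary predicates and $k\ge1$, the following are equivalent:
\begin{enumerate}
\item $X\simeq_kY$.
\item $X$ and $Y$ satisfy the same sentences of $C^{k+1}$, counting logic with $k+1$ variables.
\item Duplicator wins the game with $k+1$ pairs of pebbles.
\item $\hom(F,X)=\hom(F,Y)$ for every graph $F$ with unary predicates and $\tw(F)\le k$.
\end{enumerate}
\end{theorem}

We use four standard facts about the logic and the game.
\begin{description}
\item[(W1)] If $X\simeq_kY$, equivalence is preserved when we colour, or restrict to, a vertex set defined in both graphs by the same $C^{k+1}$-formula.
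\item[(W2)] Disjoint unions of equivalent graphs are equivalent. Conversely, for $k\ge2$, the components of equivalent graphs can be matched in equivalent pairs.
\item[(W3)] $(X,a_1,\dots,a_t)\simeq_k(Y,b_1,\dots,b_t)$ if and only if $a_i\mapsto b_i$ is a partial isomorphism and the graphs left after deleting these vertices are equivalent. Here each remaining vertex is also coloured by the indices of its deleted neighbours.
\item[(W4)] On graphs of bounded order with a root $v$, the condition $d(v,y)=i$ is expressible with two variables, and ``$z$ separates $v$ from $y$'' with three. The root is a colour and takes up no variable.
\end{description}

\section{Local $k$-WL for GNNs}\label{sec:local}

Fix $k\ge1$ and $r\in\{1,2,\dots,\infty\}$. On two input graphs $G,H$, the algorithm of \cite{roy}, with a maximally expressive GNN in its last step, acts as follows.
\begin{enumerate}
\item Give each vertex $v$ the attribute $\lambda(v)$, the $\simeq_k$-class of its ball of radius $r$ rooted at $v$.
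\item Run colour refinement on the disjoint union $G\sqcup H$, starting from $\lambda$. Let $\chi$ be the stable colouring.
\end{enumerate}
We write $G\simeq_{k,r}H$ if every colour of $\chi$ occurs equally often in $G$ and $H$. In \cite{roy} the ball is coloured by distance from $v$, which is equivalent by (W1) and (W4).

A colouring is \emph{equitable} if vertices of equal colour have equally many neighbours of each colour. The colouring $\chi$ is the coarsest equitable refinement of $\lambda$. Hence, if $\chi(v)=\chi(w)$, equally many walks with any given colour sequence start at $v$ and at $w$.

\section{Theoretical Guarantee of Expressive Power}\label{sec:power}

We first settle the comparison with $k$-WL on graphs of a given order. We then describe the power of the algorithm on all graphs.

\begin{theorem}\label{thm:threshold}
Let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Let $k\ge2$ and let $G,H$ have at most $3r$ vertices. If $G\simeq_{k,r}H$, then $G\simeq_kH$.
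\item[(b)] For every $n\ge3r+12$ there are connected $n$-vertex graphs $G,H$ such that $G\simeq_{k,r}H$ for every $k$, but $G\not\simeq_2H$.
\end{enumerate}
\end{theorem}

\subsection{Radius $n/3-O(1)$ Is Necessary}

We attach three long tails to a small core that orders them cyclically. The balls see the cyclic order and colour refinement sees the lengths of the tails, but the algorithm cannot relate the two.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$. The \emph{core} has vertex set $V_0\cup V_1\cup V_2$, where $V_i=\{i\}\times\mathbb F_4$ for $i\in\mathbb Z_3$. Its edges are
\[
(i,x)\sim(i,x+\omega^i),\qquad (i,x)\sim(i+1,x),\qquad (i,x)\sim(i+1,x+\omega^i).
\]
Each vertex has one neighbour in its own part and two in each other part. The translations of $\mathbb F_4$ and the map $(i,x)\mapsto(i+1,\omega x)$ are automorphisms. They permute the parts and generate a group that is transitive on the twelve vertices. The ends of an edge inside $V_i$ have common neighbours in $V_{i+1}$, and none in $V_{i-1}$.

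A \emph{tail of size $t$} at $V_i$ is a path on $t$ new vertices whose first vertex is joined to all of $V_i$. For $t=0$ nothing is added. Put $t=n-2r-11\ge r+1$. Obtain $G$ by attaching tails of sizes $r-1,r,t$ to $V_0,V_1,V_2$. Obtain $H$ by attaching tails of sizes $r-1,t,r$.

Colour each vertex in $V_i$ or in its tail by the size of that tail and its distance from $V_i$. This colouring is equitable on $G\sqcup H$ and has the same histogram on both graphs. The ball around such a vertex meets each of the other two tails within its first $r-1$ vertices. So the ball does not change if we truncate those two tails to size $r-1$. By the symmetry of the core, vertices of equal colour have isomorphic rooted balls. Our colouring therefore refines $\lambda$, and hence $\chi$. This gives $G\simeq_{k,r}H$ for every $k$.

The core consists of the vertices of degree at least five with no neighbour of degree at most two. Thus $C^3$ defines the core, the tail of each given size, and the part carrying that tail (for size zero, the part left over). Consider the sentence ``some triangle has two vertices in the part with tail size $r-1$ and one in the part with tail size $r$''. It belongs to $C^3$, holds in $G$ and fails in $H$.
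\end{proof}

\subsection{Radius $n/3$ Is Sufficient}\label{sec:upper}

Throughout this subsection, $k\ge2$ and $G\simeq_{k,r}H$, where both graphs have $n\le3r$ vertices. We show that a component which fits in no ball is a path or a ring of pieces, each of which fits in a ball. The attributes identify the pieces, and colour refinement recovers their order and orientation.

\begin{lemma}\label{lem:reduce}
It suffices to prove Theorem~\ref{thm:threshold}(a) for connected graphs of radius greater than $r$.
\end{lemma}
\begin{proof}
The ball around $v$ is the whole component of $v$ exactly when the number of walks of length $r+1$ from $v$ is the same in the ball and in the graph. The first number is determined by $\lambda(v)$ and the second by $\chi(v)$. So this property depends only on $\chi(v)$.

Two components of $G\sqcup H$ have equal or disjoint sets of colours. Take the colour set of a component of radius at most $r$. All components with this colour set are balls around vertices of one colour, so they are $\simeq_k$-equivalent and have the same order. As the histograms agree, $G$ and $H$ have equally many of them. By (W2) we may delete them. Every remaining component has radius greater than $r$, and hence at least $2r+2$ vertices. Either nothing remains, or one component remains in each graph.
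\end{proof}

A \emph{covering} is a surjective homomorphism that is bijective on the neighbourhood of each vertex.

\begin{lemma}\label{lem:unroll}
Let $G$ be connected, with at most $3r$ vertices and radius greater than $r$. There is a covering $\widetilde G\to G$ with the following properties.
\begin{enumerate}
\item Either $\widetilde G=G$, or $\widetilde G$ is a two-way infinite chain of copies of $G$ cut open at a vertex, and $G$ is its quotient by the shift.
\item $\widetilde G$ contains a geodesic path, the \emph{spine}, with at least $2r+2$ vertices.
\item Every ball of radius $r$ is mapped isomorphically onto the corresponding ball of $G$.
\item The largest diameter $m$ of a block of $\widetilde G$ is less than $r$. Every branch disjoint from the spine has depth less than $r-m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho\ge r+1$ be the radius. If the diameter is at least $2\rho-1$, then $G$ has a geodesic path $P$ on $\ell\ge2r+2$ vertices. Otherwise Theorem~\ref{thm:hhm} gives a geodesic cycle $P$ on $\ell\ge2r+2$ vertices. In both cases the number $e$ of vertices outside $P$ is at most $r-2$. If $P$ is a path, we take $\widetilde G=G$ with spine $P$, and (1)--(3) hold.

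\emph{Unrolling a cycle.} Let $P$ be a cycle and $K$ a component of $G-V(P)$. Choose neighbours $x,y\in P$ of $K$ at maximum distance, possibly equal. Let $I_K$ be the shorter arc between them. Its length is at most $|K|+1<\ell/2$.

We claim that $I_K$ contains every neighbour of $K$. Suppose a neighbour $z$ lies outside it. By the choice of $x,y$, the three arcs into which $x,y,z$ divide $P$ each have length at most $\ell/2$. So the three pairwise distances sum to $\ell$. On the other hand, $x,y,z$ are joined through $K$ by a tree with at most $|K|+2$ edges. The same sum is therefore at most $2(|K|+2)\le2r<\ell$, a contradiction.

Call a vertex of $P$ \emph{free} if it is interior to no $I_K$. At most $e$ vertices of $P$ are not free. Split a free vertex $f$ into two, so that $P$ becomes a path of length $\ell$. A component $K$ adjacent to $f$ stays attached to the copy on the side of $I_K$, or to the first copy if $I_K=\{f\}$. Let $\widetilde G$ be the two-way infinite chain of copies of this graph. Copy $i$ runs from the lift $f_i$ of $f$ to $f_{i+1}$. The spine is the lift of $P$.

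Every lift of a free vertex separates the two sides of the spine. Consecutive free vertices are at most $e+1<\ell/2$ apart along $P$. So the segment between them is a shortest path in $G$, and its lifts are shortest paths in $\widetilde G$. Hence the spine is geodesic.

Let $x$ lie in copy $0$, and let $x'$ be its translate in copy $t\ge1$. Then
\[
d(x,x')=d(x,f_1)+(t-1)\ell+d(f_0,x)\ge\ell\ge2r+2 .
\]
Thus the covering is injective on each ball, and it is onto the corresponding ball by path lifting. Suppose $y,z$ lie in a ball and have adjacent images. Then $y$ has a neighbour $z'$ with the same image as $z$. Since $d(z,z')\le2r+1$, we get $z'=z$. This proves (3).

\emph{Proof of (4), in both cases.} Let $B$ be a block of diameter $m$. It has at least $2m$ vertices, and a geodesic path contains at most $m+1$ of them. So at least $m-1$ vertices of $B$ lie off any given geodesic path. Let $C$ be a branch at some vertex $z$, disjoint from the spine and of depth $p$. In the infinite case each of $B$ and $C$ lies within one copy, and we translate them into the same copy. That copy has $e$ vertices off the spine. In particular $m-1\le e$, so $m<r$.

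If $B\cap C=\emptyset$, then $m-1+p\le e$. Otherwise $B\subseteq C\cup\{z\}$. Take a geodesic path from $z$ with $p$ vertices in $C$. At least $m-1$ further vertices of $B$ lie in $C$, so again $m-1+p\le e$. In either case $p\le r-1-m$.
\end{proof}

Assume from now on that $G$ and $H$ are connected and have radius greater than $r$. Pull $\lambda$ and $\chi$ back to $\widetilde G$ and $\widetilde H$. Then $\chi$ is still equitable, and $\lambda$ still describes the balls. Let $X$ be either cover.

All blocks containing a vertex $v$ lie in $X_v^r$. Any other vertex $y$ of this ball hangs from a vertex of those blocks, and a shortest path from $v$ to $y$ passes through that vertex and stays in the ball. This has three consequences, which we call \emph{visibility}:
\begin{itemize}
\item The components of $X_v^r-v$ are the intersections of the ball with the branches at $v$.
\item A vertex $z$ of the ball shares a block of $X$ with $v$ exactly when no third vertex separates them in the ball.
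\item Such a vertex $z$ separates $v$ from $y$ in the ball exactly when it does so in $X$.
\end{itemize}
By the second item and (W4), the set of occurring attributes determines $m$. So $m$ is the same for both covers. Put $s=r-m\ge1$.

\begin{definition}
A branch is \emph{long} if its depth is at least $s$. A \emph{joint} is a vertex with at least two long branches. An \emph{exit} of $v$ is a vertex $z\ne v$ that shares a block with $v$ and has a long branch avoiding $v$. An \emph{inner} vertex is a non-joint that lies in a block containing two joints.
\end{definition}

For a joint $a$, let $M(a)$ be the subgraph induced on $a$ and those branches at $a$ that contain no exit of $a$. For joints $a,b$ in a common block $B$, let $L(a,b)$ consist of $B$ and all branches that hang from vertices of $B-\{a,b\}$ and avoid $B$. We call these subgraphs \emph{pieces}. Finally, let $U(v)$ be the set of vertices that no exit of $v$ separates from $v$. It includes $v$ and its exits.

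\begin{lemma}\label{lem:chain}
The following hold in each cover $X$.
\begin{enumerate}
\item Joints exist and lie on the spine. The exits of a joint are the joints immediately before and after it on the spine, where these exist.
\item $X$ is the union of its pieces, and they overlap only in joints.
\item A non-joint is inner if and only if it has two exits. These are then the two joints of its block.
\item $\lambda(v)$ determines whether $v$ is a joint and whether it is inner. In both cases $U(v)$ lies in $X_v^r$. There, $U(v)$ and the set of exits are defined by $C^3$-formulas that do not depend on $v$ or $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $z\neq v$ has a long branch avoiding $v$, then the branch at $v$ containing $z$ is long. In particular, every branch that contains a joint is long.

(1) By Lemma~\ref{lem:unroll}(4), every long branch meets the spine. So a joint lies on the spine and separates its two sides. To find one, take a spine edge with at least $r+1$ spine vertices on each side. Its block meets the spine in a subpath of length at most $m$. An end of this subpath has at least $s$ spine vertices on each side, and its two spine edges lie in different blocks. It is therefore a joint.

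An exit of a joint $a$ has a long branch avoiding $a$ and a long branch containing $a$, so it is a joint. Conversely, a joint sharing a block with $a$ is an exit of $a$. Any vertex separating two joints is itself a joint, and lies between them on the spine. Hence two joints share a block exactly when they are consecutive.

(2) Cut $X$ at all its joints. By (1), the part between consecutive joints $a,b$ is $L(a,b)$, and the remaining branches at $a$ form $M(a)$.

(3) Each exit of a non-joint $v$ lies in a long branch at $v$. There is at most one such branch, so all exits lie in one block. If there are at least two, each has a long branch avoiding this block and a long branch containing another exit. They are then joints, and $v$ is inner. Conversely, the joints in the block of an inner vertex are exits of it. By (1), no block has three joints.

(4) If $v$ is a joint, $U(v)$ is the union of $M(v)$ and the pieces $L(v,b)$. If $v$ is inner, $U(v)$ is the piece containing $v$. In both cases each vertex of $U(v)$ is within distance $s-1$ of a block containing $v$, and so within distance $m+s-1<r$ of $v$.

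A vertex $z$ sharing a block with $v$ is an exit exactly when it separates $v$ from some $y$ with $d(v,y)=d(v,z)+s$. This distance is at most $r$. Visibility and (W4) now give the formulas. A vertex $v$ is a joint exactly when two components of $X_v^r-v$ reach distance $s$ from $v$, which $\lambda(v)$ determines by (W1) and (W2). Inner vertices are recognized by (3).
\end{proof}

Let $\mu(a)$ be the $\simeq_k$-class of $(M(a),a)$, and let $\tau(a,b)$ be that of $(L(a,b),a,b)$. Note that $\tau(a,b)$ determines $\tau(b,a)$. The next lemma ties the local information $\tau$ to the global information $\chi$. It relies on a piece having only two joints, whereas the core in part (b) has three tails.

\begin{lemma}\label{lem:transfer}
Let $a\in\widetilde G$ and $a'\in\widetilde H$ be joints with $\chi(a)=\chi(a')$. Then $\mu(a)=\mu(a')$, and there is a bijection $b\mapsto b'$ between their exits such that $\tau(a,b)=\tau(a',b')$ and $\chi(b)=\chi(b')$.
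\end{lemma}
\begin{proof}
\emph{Step 1: the pieces agree.} Restrict the two equivalent balls to $U(a)$ and $U(a')$, mark the exits and the neighbours of the root, and delete the root. By (W1) and (W2), the components can be matched in equivalent pairs. The components without an exit make up $M(a)-a$, and the others are the graphs $L(a,b)-a$. By (W3), $\mu(a)=\mu(a')$, and the multisets of values $\tau(a,b)$ and $\tau(a',b')$ agree. In particular $a$ and $a'$ have equally many exits.

\emph{Step 2: the colours of the exits agree.} Let $v$ be an inner vertex in the block $B$ with joints $a,b$. Since $B$ is $2$-connected, the joints reachable from $v$ by walks through inner vertices are exactly $a$ and $b$. Colours recognize joints and inner vertices. Hence
\begin{equation}\label{eq:ends}
\chi(v)\text{ determines the set }\{\chi(a),\chi(b)\}.
\end{equation}
Let $b$ be an exit of $a$. If $ab$ is an edge, then $a'$ has a neighbour of colour $\chi(b)$. That neighbour is a joint, and so an exit of $a'$. Otherwise $a$ has an inner neighbour $v$ in $L(a,b)$, and $a'$ has a neighbour of colour $\chi(v)$. This neighbour is inner in some $L(a',b')$, and \eqref{eq:ends} gives $\chi(b')=\chi(b)$. By symmetry, the two sets of exit colours agree. Both joints have the same number of exits, at most two, so the multisets agree as well.

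\emph{Step 3: the two matchings are compatible.} There is nothing left to prove unless $a$ has two exits of different colours. Choose one of them, $b$, with $\chi(b)\ne\chi(a)$. Let $b'$ be the unique exit of $a'$ with this colour. It suffices to show $\tau(a,b)=\tau(a',b')$, since the other exits then match by Steps 1 and 2.

If neither $L(a,b)$ nor $L(a',b')$ has an inner vertex, both are single edges. By symmetry, assume that $L(a,b)$ has an inner vertex $v$. If possible, choose $v$ adjacent to exactly one of $a,b$. Take a walk from $a$ to $v$ through inner vertices, and a walk from $a'$ with the same colour sequence. The latter ends at an inner vertex $v'$ of a piece at $a'$. By \eqref{eq:ends}, this piece is $L(a',b')$. Since $\lambda(v)=\lambda(v')$, Lemma~\ref{lem:chain}(4) and (W1) give
\begin{equation}\label{eq:unordered}
\bigl(L(a,b),v,\{a,b\}\bigr)\simeq_k\bigl(L(a',b'),v',\{a',b'\}\bigr),
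\end{equation}
where the two joints carry one common mark.

Suppose $v$ is adjacent to exactly one of $a,b$. As $\chi(a)\ne\chi(b)$, the vertex $v'$ is adjacent to exactly the corresponding one of $a',b'$. The same formula then defines $a$ and $a'$, and (W1) gives $\tau(a,b)=\tau(a',b')$.

Otherwise every vertex of $L(a,b)-\{a,b\}$ is adjacent to both joints or to neither. By \eqref{eq:unordered} the same holds in $L(a',b')$, and $ab$ is an edge exactly when $a'b'$ is. Delete the joints and colour their neighbours. Then (W1) and (W3) again give $\tau(a,b)=\tau(a',b')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
By Lemma~\ref{lem:reduce} we may use the covers above. Choose joints $a_0\in\widetilde G$ and $a_0'\in\widetilde H$ of equal colour. Number the joints along both spines, in the directions matched by Lemma~\ref{lem:transfer} at $a_0,a_0'$.

Suppose the step from $a_{i-1}$ to $a_i$ has been matched with the step from $a'_{i-1}$ to $a'_i$, preserving $\tau$ and both colours. Lemma~\ref{lem:transfer} at $a_i,a_i'$ gives equal multisets of pairs $(\tau,\chi)$. Cancel the pairs that point backwards. Then both sequences stop, or their next steps match. The same applies to negative indices. So the two sequences have the same index set, and throughout it
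\[
\mu(a_i)=\mu(a_i'),\qquad \tau(a_i,a_{i+1})=\tau(a_i',a_{i+1}').
\]
An infinite cover has infinitely many joints, since each $f_i$ is one. Hence both covers are finite or both are infinite. In the finite case, $G$ and $H$ are paths of corresponding pieces.

In the infinite case, let the two shifts move the joints by $p$ and $p'$ places. Then $G$ is obtained from the pieces $M(a_i)$ and $L(a_i,a_{i+1})$, $0\le i<p$, by identifying $a_p$ with $a_0$. The same holds for $H$ with $p'$. Both $p$ and $p'$ are at least three, because consecutive joints are less than $r$ apart. The positive numbers
\[
w_i=|V(M(a_i))|+|V(L(a_i,a_{i+1}))|-2
\]
are the same in both covers, and $\sum_{i=0}^{p-1}w_i=n=\sum_{i=0}^{p'-1}w_i$. Thus $p=p'$, and $G$ and $H$ are rings of corresponding pieces.

In either case, individualize corresponding joints of $G$ and $H$. Deleting them leaves disjoint unions of equivalent graphs, coloured by adjacency to the joints. By (W2) and (W3), $G\simeq_kH$.
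\end{proof}

\subsection{Exact Characterization by Homomorphism Counts}

We now allow all $k\ge1$, all $1\le r\le\infty$, and graphs of any order.

\begin{definition}
Let $\RR_{k,r}$ be the class of connected rooted graphs $(F,u)$ in which every vertex is within distance $r$ of $u$ and $\tw(F-u)\le k$. It includes the single vertex. Let $\LL_{k,r}$ be the class of graphs in which each component arises from a tree $T$ by attaching, at every node $u$, its own rooted graph $(F_u,u)\in\RR_{k,r}$.
\end{definition}

The edges of $T$ are bridges, so every cycle lies within one $F_u$. All graphs in $\LL_{k,r}$ have treewidth at most $k+1$.

\begin{theorem}\label{thm:hom}
\begin{enumerate}
\item[(a)] $G\simeq_{k,r}H$ if and only if $\hom(F,G)=\hom(F,H)$ for all $F\in\LL_{k,r}$.
\item[(b)] For each $F\notin\LL_{k,r}$ there are graphs $G\simeq_{k,r}H$ with $\hom(F,G)\ne\hom(F,H)$.
\end{enumerate}
\end{theorem}

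For (a) we first describe the attributes, using interpolation in the manner of \cite{dvorak}. The passage from attributes to trees of patterns follows the idea of \cite{barcelo}.

\begin{lemma}\label{lem:ball}
For $v\in G$ and $w\in H$, we have $\lambda(v)=\lambda(w)$ if and only if $(G,v)$ and $(H,w)$ have equal homomorphism counts from all of $\RR_{k,r}$.
\end{lemma}
\begin{proof}
Regard the root as a unary predicate and apply Theorem~\ref{thm:wl}. All pattern vertices carrying the predicate map to the root, so they may be merged into one vertex $u$. A loop makes the count zero. If no vertex carries the predicate, we add $u$ as an isolated vertex. The result $(F,u)$ satisfies $\tw(F-u)\le k$. Every such rooted graph arises in this way, by splitting $u$ into leaves. Hence $\lambda(v)=\lambda(w)$ exactly when the two \emph{balls} have equal counts from all $(F,u)$ with $\tw(F-u)\le k$. Homomorphisms from $\RR_{k,r}$ land inside the ball, which proves one direction.

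For the other, we may assume $r<\infty$, replacing $\infty$ by the larger of the two orders. Let $W(y)$ be the number of walks of length at most $r$ from the root to $y$. It is positive exactly on the ball. Choose a polynomial $q$ with $q(0)=0$ that equals $1$ at every positive value of $W$ in $G$ and in $H$. For $\tw(F-u)\le k$ we have
\[
\hom\bigl((F,u),(G_v^r,v)\bigr)=\sum_{h:(F,u)\to(G,v)}\ \prod_{x\ne u}q\bigl(W(h(x))\bigr),
\]
and likewise for $H$. Expand the right side. Since $q(0)=0$, each term counts homomorphisms from $F$ with at least one new $u$--$x$ path of length at most $r$ for every $x\ne u$. A path of length zero identifies $x$ with $u$. Terms with a loop vanish.

In each resulting pattern, all vertices are within distance $r$ of $u$. Deleting $u$ leaves a subgraph of $F-u$ with pendant or separate paths, which has treewidth at most $k$. So the pattern belongs to $\RR_{k,r}$. The coefficients are the same for $G$ and $H$, and the balls have equal counts.
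\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}(a)]
Let $A$ be the real span of the functions $v\mapsto\hom((F,u),(G\sqcup H,v))$, where $F\in\LL_{k,r}$ is connected and $u$ is a node of its tree. Gluing two patterns at their roots multiplies their functions. Adding a new root adjacent to the old one sums a function over neighbours. So $A$ is closed under both operations, and they generate all the spanning functions from those of $\RR_{k,r}$. By Lemma~\ref{lem:ball}, every function in $A$ is constant on the classes of $\chi$.

As an algebra of functions on a finite set that contains $1$, the space $A$ consists of all functions constant on the classes of some partition. This partition refines $\lambda$ by Lemma~\ref{lem:ball}. It is equitable because $A$ is closed under neighbour sums. It is therefore the partition of $\chi$. Thus $G\simeq_{k,r}H$ exactly when every function in $A$ has equal sums over $V(G)$ and $V(H)$. For the spanning functions these sums are $\hom(F,G)$ and $\hom(F,H)$. Counts from disconnected patterns are products of these.
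\end{proof}

For (b) we use the construction of Cai, F\"urer and Immerman \cite{cfi}, in the uncoloured form studied by Roberson \cite{roberson}. Let $F$ be connected with at least one edge. The graph $X$ has the vertices $(u,S)$, where $S$ is an even set of edges of $F$ at $u$. These form the \emph{fibre} over $u$. Two vertices $(u,S)$ and $(w,S')$ are adjacent if $uw\in E(F)$ and $uw\notin S\triangle S'$. The graph $X^e$ is defined in the same way, except that for $uw=e$ we require $e\in S\triangle S'$.

If distinct edges $e,f$ meet at $z$, then replacing $(z,S)$ by $(z,S\triangle\{e,f\})$ is an isomorphism $X^e\to X^f$. Composing such maps gives the following.
\begin{description}
\item[(T)] If $e$ and $f$ each have an end in a connected set $D\subseteq V(F)$, there is an isomorphism $X^e\to X^f$ that preserves fibres and is the identity on the fibres outside $D$.
\end{description}
We also use the following inequality from \cite{roberson}:
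\begin{equation}\label{eq:cfi}
\hom(F',X)\ge\hom(F',X^e)\ \text{ for all }F',\quad\text{with strict inequality for }F'=F.
\end{equation}
Indeed, the lifts to $X$ of a homomorphism $F'\to F$ are the solutions of a homogeneous linear system over $\mathbb F_2$. Its lifts to $X^e$ solve a system with the same matrix. For the identity of $F$, the second system has no solution, by parity.

Call a branch $C$ at $u$ in $F$ \emph{good} if one of the following holds, and \emph{bad} otherwise:
\begin{itemize}
\item $(F[C\cup\{u\}],u)\in\RR_{k,r}$;
\item $u$ has exactly one neighbour $w$ in $C$, and all branches at $w$ contained in $C$ are good.
\end{itemize}
This is a recursion on $|C|$. Unfolding it shows that $F\in\LL_{k,r}$ whenever all branches at some vertex are good.

\begin{lemma}\label{lem:bad}
If every vertex of $F$ has a bad branch, then $X\simeq_{k,r}X^e$ for every edge $e$.
\end{lemma}
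\begin{proof}
We prove the following by induction on $t$. Let $C$ be a bad branch at $u$, let $e$ have an end in $C$, and let $x$ lie over $u$. Then $x$ has the same colour in $X$ and in $X^e$ after $t$ rounds of refinement from $\lambda$. The lemma follows, since (T) with $D=V(F)$ then shows that every fibre has the same histogram in both graphs, for any $e$.

\textit{Base case.} Since $C$ is bad, it contains a vertex $z$ with $d(u,z)>r$, or $\tw(C)>k$. In the first case, (T) lets us assume that $z$ is an end of $e$. Both balls around $x$ avoid the fibre over $z$, so they coincide.

In the second case we show $(X,x)\simeq_k(X^e,x)$ by the usual robber strategy \cite{dr}. The balls are then equivalent by (W1). Let $\beta$ be a haven of $C$, and let $Z$ be the set of vertices of $C$ whose fibres carry pebbles. Duplicator maintains an edge $f$ with an end in $\beta(Z)$ and a fibre-preserving isomorphism $\varphi:X^f\to X^e$. The map $\varphi$ fixes $x$ and sends each pebbled vertex to its partner. Initially $f=e$ and $\varphi$ is the identity. One end of $f$ carries neither a pebble nor $x$, so the position is a partial isomorphism.

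Lifting a pebble preserves this invariant and leaves $|Z|\le k$. For each $z\in V(F)$, put $Z_z=(Z\cup\{z\})\cap C$ and choose an edge $f_z$ with an end in $\beta(Z_z)\subseteq\beta(Z)$. By (T) there is a fibre-preserving isomorphism $\varphi_z:X^{f_z}\to X^e$ that agrees with $\varphi$ on the fibres outside $\beta(Z)$. Duplicator plays the bijection that equals $\varphi_z$ on the fibre over $z$. If Spoiler pebbles that fibre, she continues with $f_z$ and $\varphi_z$.

\textit{Induction step.} Fix a neighbour $w$ of $u$. We find an edge $f\ne uw$ that has an end in $C$ and an end in a bad branch at $w$.

\textit{Case (1): $w\notin C$.} The branch at $w$ containing $u$ contains $C$. It is bad, because either condition for its goodness would make $C$ good. Let $f$ join $u$ to $C$.

\textit{Case (2): $w$ is the only neighbour of $u$ in $C$.} Some branch at $w$ inside $C$ is bad. Let $f$ join $w$ to it.

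\textit{Case (3): $w\in C$, and $u$ has another neighbour $w'\in C$.} Take any bad branch at $w$. If it contains $u$, let $f=uw'$. Otherwise let $f$ join $w$ to it.

Consider the multiset of round-$t$ colours of the neighbours of $x$ over $w$. By (T) with $D=C$, it is the same in $X^e$ and $X^f$. Since $f\ne uw$, these neighbours are the same vertices in $X^f$ and $X$. They have the same colours there by the induction hypothesis at $w$. As this holds for every $w$, the colours of $x$ agree in round $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}(b)]
Build $X$ and $X^e$ from a component of $F$ that is not in $\LL_{k,r}$. Put $G=X\sqcup F$ and $H=X^e\sqcup F$. By Lemma~\ref{lem:bad}, $G\simeq_{k,r}H$. By \eqref{eq:cfi}, each component $F'$ of $F$ satisfies $\hom(F',G)\ge\hom(F',H)>0$, and the first inequality is strict for the chosen component. Multiplying gives $\hom(F,G)>\hom(F,H)$.
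\end{proof}

\section{Subgraph Counting and Characterization of Patterns}\label{sec:count}

We say that Local $k$-WL of radius $r$ \emph{determines} a graph parameter if the parameter is invariant under $\simeq_{k,r}$. The following reduction is due to Seppelt \cite{seppelt}. Reductions of this kind were applied to $k$-WL in \cite{neuen,lb}.

\begin{lemma}\label{lem:linear}
A finite sum $\sum_F\alpha_F\hom(F,\cdot)$ over pairwise non-isomorphic graphs, with all $\alpha_F\ne0$, is determined if and only if every $F$ in it belongs to $\LL_{k,r}$.
\end{lemma}
\begin{proof}
Sufficiency is Theorem~\ref{thm:hom}(a). Suppose the sum is determined, and let $G\simeq_{k,r}H$. The categorical product satisfies $\hom(F,G\times K)=\hom(F,G)\hom(F,K)$. So $G\times K\simeq_{k,r}H\times K$ for every graph $K$, and
\[
\sum_F\alpha_F\bigl(\hom(F,G)-\hom(F,H)\bigr)\hom(F,K)=0 .
\]
The functions $\hom(F,\cdot)$ are linearly independent \cite{lovasz}, so each difference vanishes. Now apply Theorem~\ref{thm:hom}(b).
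\end{proof}

\subsection{Counting Subgraphs}

\begin{theorem}\label{thm:sub}
Local $k$-WL of radius $r$ determines $\Count(Q,\cdot)$ if and only if the spasm of $Q$ is contained in $\LL_{k,r}$.
\end{theorem}
\begin{proof}
$\Count(Q,\cdot)$ is a linear combination of the homomorphism counts from the spasm of $Q$, with all coefficients nonzero \cite{cdm}. Apply Lemma~\ref{lem:linear}.
\end{proof}

\subsection{Counting Induced Subgraphs}

Roy et al.\ \cite{roy} count induced patterns on at most $k+2$ vertices, taking $r$ to be the radius of the pattern. For no connected pattern can either requirement be relaxed.

\begin{theorem}\label{thm:ind}
Let $Q$ be connected. Local $k$-WL of radius $r$ determines $\Ind(Q,\cdot)$ if and only if $Q$ has at most $k+2$ vertices and radius at most $r$.
\end{theorem}
\begin{proof}
By inclusion and exclusion,
\[
\Ind(Q,\cdot)=\sum_F(-1)^{|E(F)|-|E(Q)|}\Count(Q,F)\Count(F,\cdot),
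\]
where $F$ ranges over the isomorphism types of graphs obtained by adding edges to $Q$, including $Q$ itself. Expand into homomorphism counts. Only homomorphic images of these graphs occur. Each such $F$ has a nonzero coefficient, since proper images have fewer vertices.

If $Q$ meets both conditions, so does every graph that occurs. Rooted at a centre, each of them lies in $\RR_{k,r}$, and the count is determined.

Conversely, suppose the count is determined. By Lemma~\ref{lem:linear}, $Q$ and all graphs obtained from it by adding edges lie in $\LL_{k,r}$. The complete graph is among them, so $|V(Q)|\le k+2$.

Suppose that $Q$ has radius greater than $r$, and let $T$ be a tree witnessing $Q\in\LL_{k,r}$. Each node $u$ has a vertex at distance greater than $r$. That vertex is outside $F_u$, so it lies beyond an edge of $T$ at $u$. Let $u$ select this edge. Since $T$ has fewer edges than nodes, some edge $uu'$ is selected by both ends. Hence there are $y$ on the side of $u$ and $x$ on the side of $u'$ with $d(u,y)=d(u',x)=r$. Let $u'=x_0,\dots,x_r=x$ be a shortest path.

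In $Q+xy$, this path, a shortest $u$--$y$ path and the edges $uu'$ and $xy$ form a cycle. As $Q+xy\in\LL_{k,r}$, some vertex $z$ is within distance $r$ of every vertex of this cycle. By symmetry, let $z$ be on the side of $u$. Put $a=d_Q(z,u)$ and $b=d_Q(z,y)$, so that $a+b\ge r$. Only $uu'$ and $xy$ join the two sides, and therefore
\[
d_{Q+xy}(z,x_i)=\min\{a+1+i,\ b+1+r-i\}.
\]
For $i=\max\{0,r-a\}$, both terms are at least $r+1$. This is a contradiction.
\end{proof}

\section{Theoretical Comparison of Graph Neural Networks}\label{sec:compare}

Write $A\preceq B$ if $B$ distinguishes every pair of graphs that $A$ distinguishes. Let $\mathrm{Local}(k,r)$ denote Local $k$-WL of radius $r$.

\begin{theorem}\label{thm:compare}
For $j,k,k'\ge1$ and $1\le r,r'\le\infty$:
\begin{enumerate}
\item $\mathrm{Local}(k,r)\preceq\mathrm{Local}(k',r')$ if and only if $k\le k'$ and $r\le r'$.
\item $\mathrm{Local}(k,r)\preceq j$-WL if and only if $j\ge k+1$.
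\item $j$-WL $\preceq\mathrm{Local}(k,r)$ if and only if $j=1$, or $r=\infty$ and $j\le k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithm $j$-WL determines $\hom(F,\cdot)$ exactly when $\tw(F)\le j$ \cite{neuen}. With Theorems~\ref{thm:wl} and~\ref{thm:hom}, each comparison is therefore equivalent to an inclusion of pattern classes. The asserted inclusions follow from the definitions. Three graphs exclude all others.

The clique $K_{k+2}$ lies in $\LL_{k,1}$ and has treewidth $k+1$. For finite $t\geq1$, the cycle $C_{2t+2}$ has treewidth two and lies in $\LL_{1,t+1}$, but in no $\LL_{k,t}$. Finally, glue two copies of $K_{k+2}$ to distinct vertices of a third, one vertex each. This graph has treewidth $k+1$ and no bridge, and deleting any vertex leaves a $K_{k+2}$. So it is not in $\LL_{k,\infty}$.
\end{proof}

The strictness of the upper bound is in line with \cite{rss,zhang23}, and the strict growth in $r$ for $k=1$ with \cite{soeteman}. We can now state the main theorem of \cite{roy} in sharp form.

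\begin{corollary}
Fix $k\ge2$ and let $n$ be sufficiently large. If $r\ge n/3$, then on $n$-vertex graphs $\mathrm{Local}(k,r)$ lies strictly between $k$-WL and $(k+1)$-WL. If $1\le r\le n/3-4$, it is incomparable with $k$-WL on these graphs.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:compare} gives a pair distinguished by $\mathrm{Local}(k,1)$ but not by $k$-WL, and a pair distinguished by $(k+1)$-WL but not by $\mathrm{Local}(k,\infty)$. Pad both pairs with isolated vertices, and apply Theorems~\ref{thm:threshold} and~\ref{thm:compare}.
\end{proof}

The model $N_r$ of Papp and Wattenhofer \cite{papp} gives each vertex the isomorphism type of its rooted ball before message passing. With refinement run to stability, it coincides on $n$-vertex graphs with $\mathrm{Local}(k,r)$ for $k\ge n$. Theorem~\ref{thm:threshold} thus gives the following.

\begin{corollary}
$N_r$ identifies every graph with at most $3r$ vertices up to isomorphism. For every $n\ge3r+12$, it fails on a pair of connected $n$-vertex graphs that $2$-WL distinguishes.
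\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For $k\ge2$, Local $k$-WL needs radius $n/3+O(1)$ to match $k$-WL on all $n$-vertex graphs, and raising the local dimension changes only the additive constant. At every radius, its power is exactly that of homomorphism counts from $\LL_{k,r}$. Our threshold theorem leaves the orders $3r<n<3r+12$ undecided. It would also be interesting to find the corresponding thresholds for the layered and recursive variants of \cite{roy}, which we have not treated.

\end{document}
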